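\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\Mob}{Mob}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Quantum capacity of random channels]{The quantum capacity of random
channels with a small environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
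Let $\Phi:\M_d(\C)\to\M_n(\C)$ be the channel defined by a Haar random isometry
$\C^d\to\C^n\otimes\C^k$, where $d=tnk$, $1/k\leq t\leq1$, $k\geq2$ and
$\log k\leq(\log n)^{1/7}$. We prove that, almost surely as $n\to\infty$, its
quantum capacity is
\[
Q(\Phi)=\log n-(1-t)\log k-h(t)+O(k^{-1/2}\log k)+o(1),
\]
where $h$ is the binary entropy. The capacity is regularized at fixed $n$, so
the inputs may be entangled over arbitrarily many uses.

The capacity of $\Phi\otimes\ol\Phi$ is twice this value, up to an error of the
same order, although the Bell state phenomenon makes the minimum output entropy
of this pair non-additive for fixed $t\in(0,1)$ and large $k$. In contrast, for
such $t$ and $k$, an erasure channel of capacity zero increases the capacity of
$\Phi$ by at least $t(1-t)/16$.
\end{abstract}

\maketitle

\section{Introduction, motivation \& plan}

Random quantum channels were introduced into the additivity problem in order to
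understand capacities. Hayden and Winter \cite{HW} and Hastings \cite{Has} used
them to show that entangled inputs can have unexpectedly pure outputs. Collins
and Nechita \cite{CN} made this effect exact for the channel
$\Phi:\M_d(\C)\to\M_n(\C)$ given by a Haar random isometry
$\C^d\to\C^n\otimes\C^k$. When $k$ is fixed, $d\sim tnk$ and $n\to\infty$, the
output of $\Phi\otimes\ol\Phi$ on the Bell state has limiting non-zero
eigenvalues
\begin{equation}\label{eq:CN}
\Big(t+\frac{1-t}{k^2},\ \frac{1-t}{k^2},\ \ldots,\ \frac{1-t}{k^2}\Big).
\end{equation}
Belinschi, Collins and Nechita \cite{BCN} then computed the minimum output
entropy of $\Phi$. They deduced from \eqref{eq:CN} a violation of additivity
which tends to the binary entropy $h(t)$ as $k$ grows.

These results leave the capacities of $\Phi$ undetermined. Random matrix theory
describes $r$ copies of the channel when $r$ is fixed and $n\to\infty$, whereas
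a capacity requires $r\to\infty$ at fixed $n$. The bounds of Montanaro
\cite{Mon} and of Fukuda and Nechita \cite{FN} are uniform in $r$, but they pass
through R\'enyi entropies of order at least two. These stay bounded when $t$ is
fixed and $k$ grows, while the von Neumann entropy is of order $\log k$.

In this paper we compute the quantum capacity $Q$ of the model, up to an error
which vanishes for large $k$. Suppose that $n\leq d\leq nk$, $k\geq2$ and
$\log k\leq(\log n)^{1/7}$, and put $t=d/(nk)$. We show that almost surely
\begin{equation}\label{eq:main}
Q(\Phi)=\log n-(1-t)\log k-h(t)+O(k^{-1/2}\log k)+o(1)
\qquad(n\to\infty).
\end{equation}
The same formula holds for the one-use coherent information and for
$\frac12Q(\Phi\otimes\ol\Phi)$. To this precision, therefore, the conjugate
channel is of no help for sending quantum information. The Bell state phenomenon
does have an effect when the partner is the erasure channel $\Er_k$ on $\C^k$
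with erasure probability $1/2$, which has capacity zero. If moreover
$t\to t_0\in(0,1)$ and $k$ exceeds a constant depending on $t_0$, then almost
surely, for large $n$,
\begin{equation}\label{eq:main2}
Q(\Phi\otimes\Er_k)\geq Q(\Phi)+Q(\Er_k)+\frac{t_0(1-t_0)}{16}.
\end{equation}
In this regime, non-additivity of the quantum capacity is a property of a
typical channel.

Let us recall the closest earlier work. Regularization of the quantum capacity
is needed in general \cite{DSS}. It can be removed for degradable channels
\cite{DS} and, by recent results, for channels of sufficiently low noise
\cite{low1,low2}. For random channels, Singh and Datta \cite{SD} proved
positivity of the coherent information of the channel or of its complement.
Smith and Yard \cite{SY} discovered that $Q$ is not additive, using an erasure
channel as the partner. Leditzky, Leung, Siddhu, Smith and Smolin \cite{LLSSS}
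found simple examples of positive capacity. They also observed numerically that
the coherent information of one of their channels is superadditive with random
qubit partners. In these examples at least one channel is designed so that its
capacity can be bounded. In \eqref{eq:main2} the bound is supplied by
\eqref{eq:main}.

The proof of the upper bound starts from the observation that a good quantum
code for $\Phi$ has an input state whose entropy is within $O(\log k)$ per use
of the maximum. Such a state puts little weight on small exceptional subspaces,
like the one spanned by the Bell state. We deduce that, relative to all the
other uses, a typical use of $\Phi$ obeys an operator inequality which holds
exactly in the free limit. An entropy inequality of Fang \cite{Fang} then allows
us to remove the uses one at a time, with an error per use that does not depend
on their number.

Section \ref{sec:background} collects the known results that we use. Section
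\ref{sec:model} defines the model and isolates the only property of the Haar
measure that matters. Section \ref{sec:entropy} proves the entropy bound for
arbitrarily many uses. Formula \eqref{eq:main} is obtained in Section
\ref{sec:capacity}, and \eqref{eq:main2} in Section \ref{sec:erasure}.

\section{Background on Weingarten calculus and quantum capacity}
\label{sec:background}

Logarithms are natural and quantum systems are finite dimensional. We write
$\Tr$ for the trace, $\tr$ for the normalized trace, $\|\cdot\|_2$ for the
Hilbert--Schmidt norm and $e_{ij}$ for matrix units. Identity tensor factors are
often omitted.

\subsection{Weingarten calculus and freeness}

For $\sigma\in\mathcal S_j$, let $\#\sigma$ be its number of cycles and
$|\sigma|=j-\#\sigma$. Let $\Tr_\sigma$ denote the product of traces along the
cycles of $\sigma$. If $P$ is a uniformly distributed projection of rank $d$ in
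$\M_N(\C)$, the Weingarten formula \cite{CS} reads
\begin{equation}\label{eq:Wg}
\E\Tr(PW_1\cdots PW_j)=\sum_{\alpha,\beta\in\mathcal S_j}
d^{\#\alpha}\Tr_{\beta^{-1}\gamma}(W_1,\ldots,W_j)\Wg(N,\alpha^{-1}\beta),
\end{equation}
where $\gamma=(1\,2\cdots j)$. By \cite[Theorem 3.2]{CM}, if
$N^2\geq12j^{7/2}$, then
\begin{equation}\label{eq:CM}
1\leq\frac{N^{j+|\sigma|}\Wg(N,\sigma)}{\Mob(\sigma)}
\leq1+\frac{12j^{7/2}}{N^2}.
\end{equation}
Here $\Mob(\sigma)$ is a signed product of Catalan numbers, and
$|\Mob(\sigma)|\leq4^j$. We also use concentration on the unitary group
\cite{MM}. If $f:\mathcal U(N)\to\C$ is $L$-Lipschitz for $\|\cdot\|_2$, then
\begin{equation}\label{eq:conc}
\mathbb P(|f-\E f|>s)\leq4\exp(-c_0Ns^2/L^2),
\end{equation}
with an absolute constant $c_0>0$.

Let $(\A,\tau)$ be the tracial von Neumann algebra generated by a unital copy of
$\M_k(\C)$ and a projection $p$ of trace $t$ which is free from it. The entries
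$p_{ij}=e_{1i}pe_{j1}$ belong to $(e_{11}\A e_{11},k\tau)$. By
\cite[Lecture 14]{NS}, their free cumulants are
\begin{equation}\label{eq:cumulants}
\kappa(p_{i_1j_1},\ldots,p_{i_sj_s})
=k^{1-s}\kappa_s\,\delta_{j_1i_2}\delta_{j_2i_3}\cdots\delta_{j_si_1},
\end{equation}
where the $\kappa_s$ are the free cumulants of $p$:
\[
\kappa_1=t,\quad\kappa_2=t(1-t),\quad\kappa_3=t(1-t)(1-2t),\quad
\kappa_4=t(1-t)(1-5t+5t^2).
\]

\subsection{Quantum channels and their capacity}

An isometry $V:A\to B\otimes E$ defines a channel $\Phi(X)=\Tr_E(VXV^*)$ and its
complement $\Phi^c(X)=\Tr_B(VXV^*)$. The channel $\ol\Phi$ is defined by the
entrywise conjugate $\ol V$. With $H$ the von Neumann entropy, the coherent
information is
\[
I_c(\rho,\Phi)=H(\Phi(\rho))-H(\Phi^c(\rho)),\qquad
Q^{(1)}(\Phi)=\max_\rho I_c(\rho,\Phi).
\]
The Lloyd--Shor--Devetak theorem (see \cite{Dev}) identifies the quantum
capacity as
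\[
Q(\Phi)=\lim_{r\to\infty}\frac1rQ^{(1)}(\Phi^{\otimes r})\geq Q^{(1)}(\Phi).
\]
Clearly $Q(\ol\Phi)=Q(\Phi)$ and $Q(\Phi\otimes\Psi)\geq Q(\Phi)+Q(\Psi)$. The
Araki--Lieb inequality $|H(B)-H(E)|\leq H(BE)$ gives
$I_c(\rho,\Phi)\leq H(\rho)$. We shall also use the bound
\begin{equation}\label{eq:mix}
H\Big(\sum_x\lambda_x\rho_x\Big)\leq
\sum_x\lambda_xH(\rho_x)-\sum_x\lambda_x\log\lambda_x
\end{equation}
for a mixture of states.

\subsection{Overlap with the Bell state}

Let $\Omega_k=\frac1k\sum_{i,j}e_{ij}\otimes e_{ij}$ be the Bell state on
$E\otimes E'$, where $E=E'=\C^k$. For a state $\omega$ on $E\otimes R$, put
\[
F(\omega)=\max\big\{\Tr\big(\tilde\omega\,(\Omega_k\otimes I_R)\big):
\tilde\omega\text{ is a state on }E\otimes E'\otimes R,\
\Tr_{E'}\tilde\omega=\omega\big\}.
\]
This measures how well $E$ is decoupled from $R$; indeed $\log(kF(\omega))$ is
the conditional max-entropy of \cite{KRS}. For a positive invertible operator
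$Z$ and a projection $\Pi$,
\begin{equation}\label{eq:flip}
Z\geq\Pi\quad\Longleftrightarrow\quad\Pi Z^{-1}\Pi\leq\Pi,
\end{equation}
since both sides say that $\|Z^{-1/2}\Pi\|\leq1$. Call a positive invertible
operator $Z$ on $E\otimes R$ \emph{admissible} if
$(\tr\otimes\id)(Z^{-1})\leq I_R$.

\begin{lemma}\label{lem:dual}
$F(\omega)$ is the infimum of $\Tr(\omega Z)$ over admissible $Z$.
\end{lemma}

\begin{proof}
The semidefinite program dual to $F(\omega)$ minimizes $\Tr(\omega Z)$ subject
to $Z\otimes I_{E'}\geq\Omega_k\otimes I_R$. It is strictly feasible, so there is
no duality gap. Adding a small multiple of the identity, we may take $Z$
invertible. Now apply \eqref{eq:flip} and the identity
$\Omega_kZ^{-1}\Omega_k=\Omega_k\otimes(\tr\otimes\id)(Z^{-1})$.
\end{proof}

For $1/k\leq f\leq1$ set
\begin{equation}\label{eq:ek}
a_k(f)=\frac1k\Big(\sqrt f+\sqrt{(k-1)(1-f)}\Big)^2,\qquad
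e_k(f)=h(a_k(f))+(1-a_k(f))\log(k-1).
\end{equation}
For all real $f<1/k$ set $a_k(f)=1$ and $e_k(f)=0$. The function $e_k$ is
continuous and non-decreasing, with $e_k(1)=\log k$. For a rectangular matrix
$Y$, write $\Ent(Y)=\|Y\|_2^2\,H(YY^*/\|Y\|_2^2)$, with $\Ent(0)=0$.

\begin{theorem}[Fang {\cite[Theorem 4.1]{Fang}}]\label{thm:Fang}
Let $X=(X_{ij})_{i,j=1}^k$ be a block matrix with $\|X\|_2=1$. Then
\[
H(XX^*)\geq e_k\Big(\frac1k\Big(\sum_i\|X_{ii}\|_2\Big)^2\Big)
+\sum_{i,j}\Ent(X_{ij}).
\]
\end{theorem}

Since this result is recent, its proof is recalled in the appendix. We use it in
the following form.

\begin{lemma}\label{lem:peel}
Let $\omega$ be a state on $E\otimes R$ and let $\Lambda$ be a channel with input
$R$. There is a decomposition $\omega_R=\sum_x\lambda_x\omega_x$ into at most
$k^2$ states such that
\[
H\big((\id\otimes\Lambda)(\omega)\big)\geq
e_k(F(\omega))+\sum_x\lambda_xH(\Lambda(\omega_x)).
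\]
\end{lemma}

\begin{proof}
Purify an optimal extension $\tilde\omega$ as
$\sum_{i,j}|i\rangle_E|j\rangle_{E'}\otimes\psi_{ij}$, with
$\psi_{ij}\in R\otimes S$. Then $kF(\omega)=\|\sum_i\psi_{ii}\|^2$, and the
operators $\lambda_{ij}\omega_{ij}=\Tr_S(\psi_{ij}\psi_{ij}^*)$ sum to $\omega_R$.
Apply a Stinespring isometry of $\Lambda$ to $\psi_{ij}$. Write the result as a
matrix $X_{ij}$, with rows indexed by the output of $\Lambda$ and columns by its
environment and $S$. Then $XX^*=(\id\otimes\Lambda)(\omega)$ and
$X_{ij}X_{ij}^*=\lambda_{ij}\Lambda(\omega_{ij})$. Moreover
$\sum_i\|X_{ii}\|_2\geq\|\sum_i\psi_{ii}\|$. Theorem \ref{thm:Fang} gives the
claim.
\end{proof}

\section{Random model}\label{sec:model}

From now on $A=\C^d$, $B=\C^n$, $E=\C^k$, and
\begin{equation}\label{eq:dims}
k\geq2,\qquad n\leq d\leq nk,\qquad t=\frac d{nk}\in\Big[\frac1k,1\Big].
\end{equation}
For an isometry $V:A\to B\otimes E$ we put $P=VV^*$. We compare $P$ with the
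free projection $p\in\A$ of the same trace $t$.

The \emph{Weyl unitaries} are the $k^2$ products of a power of the cyclic shift
on $\C^k$ with a power of the diagonal matrix of $k$-th roots of unity. They form
an orthonormal basis of $(\M_k(\C),\tr)$.

\begin{definition}
Let $\ell\geq1$ be an integer. The isometry $V$ is \emph{$\ell$-free} if
\[
\big|\tr(PW_1\cdots PW_j)-\tau(pW_1\cdots pW_j)\big|\leq(2k)^{-2\ell}
\]
for all $j\leq\ell$ and all Weyl unitaries $W_1,\ldots,W_j$ acting on $E$.
\end{definition}

Our \emph{random model} is a sequence of Haar distributed isometries $V=V_n$,
defined on a common probability space. The dimensions $k=k(n)$ and $d=d(n)$
satisfy \eqref{eq:dims} and
\begin{equation}\label{eq:growth}
\log k\leq(\log n)^{1/7}.
\end{equation}
For instance, $k$ may be fixed. In this model we always take
$\ell=\lfloor(\log n)^{5/6}\rfloor$, so that
\begin{equation}\label{eq:ell}
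\ell\log(k\ell)=o(\log n),\qquad(\log k)^5=o(\ell).
\end{equation}

\begin{lemma}\label{lem:Haar}
In the random model, almost surely, $V$ and $\ol V$ are $\ell$-free for all
large $n$.
\end{lemma}

\begin{proof}
Put $N=nk$ and divide \eqref{eq:Wg} by $N$. The term indexed by $(\alpha,\beta)$
is $t^{\#\alpha}$, times a product of normalized traces of unitaries, times
\[
N^{\,j-1-|\alpha|-|\alpha^{-1}\beta|-|\beta^{-1}\gamma|}\cdot
N^{j+|\alpha^{-1}\beta|}\Wg(N,\alpha^{-1}\beta).
\]
The first exponent is even and non-positive, because $|\gamma|=j-1$. Keep the
terms in which it vanishes, and replace the second factor by
$\Mob(\alpha^{-1}\beta)$. The resulting sum is the limit of the expectation as
$N\to\infty$ with $j,k,t$ and the $W_i$ fixed. By Voiculescu's asymptotic
freeness theorem \cite[Lecture 23]{NS}, it equals $\tau(pW_1\cdots pW_j)$. Hence
\eqref{eq:CM} and \eqref{eq:ell} give, for $j\leq\ell$,
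\[
\big|\E\tr(PW_1\cdots PW_j)-\tau(pW_1\cdots pW_j)\big|
\leq\frac{12\,\ell^{7/2}\,4^\ell(\ell!)^2}{N^2}\leq n^{-2+o(1)}.
\]

Write $P=UP_0U^*$ with $U$ Haar unitary. As a function of $U$, the normalized
trace above is $2\ell N^{-1/2}$-Lipschitz. By \eqref{eq:conc}, it is within
$N^{-1/2}$ of its mean except with probability $4\exp(-c_0N/(4\ell^2))$. There
are at most $\ell k^{2\ell}=n^{o(1)}$ words to consider, and
$(2k)^{-2\ell}=n^{-o(1)}$. The Borel--Cantelli lemma proves the claim for $V$.
It also applies to $\ol V$, which is Haar distributed.
\end{proof}

\section{Inputs of large entropy}\label{sec:entropy}

The results of this section are deterministic. They hold for all dimensions
satisfying \eqref{eq:dims}.

\subsection{Decoupling from an arbitrary reference}

We start with an inequality in the free algebra. Its proof uses the standard
decomposition of a free product according to first letters. Related norm
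formulas with matrix coefficients are due to Lehner \cite{Leh}.

\begin{lemma}\label{lem:free}
If $Z$ is admissible, then $pZp\geq(1-t)p$ in $\A\otimes\mathcal B(R)$.
\end{lemma}

\begin{proof}
We may assume that $t<1$. Put $u=(p-t)/\sqrt{t(1-t)}$. The space $L^2(\A,\tau)$
is spanned by $1$ and by the alternating words in $u$ and traceless elements of
$\M_k(\C)$. Let $\mathcal H_0$ be the closed span of $1$ and of the words
beginning with a traceless matrix. By freeness,
$L^2(\A,\tau)=\mathcal H_0\oplus u\mathcal H_0$, and multiplication by $u$ is
isometric on $\mathcal H_0$. Let $\Pi$ be the projection onto $u\mathcal H_0$.
In this decomposition, left multiplication by $p$ has matrix
\[
\begin{pmatrix}t&\sqrt{t(1-t)}\\ \sqrt{t(1-t)}&1-t\end{pmatrix},
\]
so that $p\Pi p=(1-t)p$.

A traceless matrix maps $u\mathcal H_0$ into $\mathcal H_0$. Thus
$\Pi X\Pi=\tr(X)\Pi$ for all $X\in\M_k(\C)$, and
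\[
\Pi Z^{-1}\Pi=\Pi\otimes(\tr\otimes\id)(Z^{-1})\leq\Pi.
\]
By \eqref{eq:flip} we have $Z\geq\Pi$. Compressing by $p$ ends the proof.
\end{proof}

In finite dimension this inequality can fail. For instance, if $R$ purifies the
maximally mixed input, the state of $E\otimes R$ has rank at most $n$, and it is
far from decoupled when $tk^2$ is large. The next proposition shows that such a
failure requires a large entropy deficit. Its bound does not depend on the
dimension of $R$, and the state may be chosen with full knowledge of $V$.

\begin{proposition}\label{prop:decouple}
Let $V$ be $\ell$-free and let $\rho$ be a state on $A\otimes R$. Put
\[
\Delta=\log d+H(\rho_R)-H(\rho)\geq0,\qquad\omega=(\Phi^c\otimes\id)(\rho).
\]
Then
\[
F(\omega)\geq1-t-4\Big(\frac{\Delta+\log3k}{\ell}\Big)^{1/3}.
\]
\end{proposition}

\begin{proof}
Let $\delta$ denote the cube root. We may assume that $4\delta<1-t$. By Lemma
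\ref{lem:dual}, we have to show that $\Tr(\omega Z)\geq1-t-4\delta$ for every
admissible $Z$. The operator
\[
Z'=(1+\delta)(Z^{-1}+\delta)^{-1}
\]
is admissible, and satisfies $Z'\leq(1+\delta)Z$ and $Z'\leq2/\delta$. Put
\[
Y=I-\frac\delta2Z',\qquad\theta=1-\frac\delta2(1-t).
\]
Then $0\leq Y\leq I$, and Lemma \ref{lem:free} gives $0\leq pYp\leq\theta p$.

Expand $Y=\sum_WW\otimes Y_W$ in Weyl unitaries. Each coefficient
$Y_W=(\tr\otimes\id)(W^*Y)$ is a contraction. Since $V$ acts trivially on $R$,
\[
(\tr_A\otimes\id)\big((V^*YV)^\ell\big)
=\frac1t\sum_{W_1,\ldots,W_\ell}\tr(PW_1\cdots PW_\ell)\,Y_{W_1}\cdots Y_{W_\ell}.
\]
The sum has $k^{2\ell}$ terms. Replacing each trace by its free value changes it
by at most $4^{-\ell}$ in norm, and turns it into
$(\tau\otimes\id)((pYp)^\ell)\leq\theta^\ell$. As $t\geq1/k$ and
$\theta\geq1/4$, the state $\sigma=(I_A/d)\otimes\rho_R$ satisfies
\begin{equation}\label{eq:moment}
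\Tr\big(\sigma(V^*YV)^\ell\big)\leq2k\,\theta^\ell.
\end{equation}

Let $\Gamma$ be the spectral projection of $V^*Z'V$ for the interval
$[0,1-t-\delta]$. On its range, the positive operator $V^*YV$ is at least
$\theta+\delta^2/2$. This number is at most $1$, so
$\theta/(\theta+\delta^2/2)\leq e^{-\delta^2/2}$. With $s=\ell\delta^2/2$,
Markov's inequality and \eqref{eq:moment} give
\[
\Tr(\sigma\Gamma)\leq2k\,e^{-s}.
\]
Now $\Delta$ is the relative entropy $D(\rho\|\sigma)$. Apply its monotonicity
under the measurement $\{\Gamma,I-\Gamma\}$, followed by the classical Gibbs
variational inequality. This yields
\[
s\Tr(\rho\Gamma)\leq\Delta+\log\big(1+e^s\Tr(\sigma\Gamma)\big)
\leq\Delta+\log3k=\ell\delta^3.
\]
Thus $\Tr(\rho\Gamma)\leq2\delta$, and
\[
\Tr(\omega Z)\geq\frac{\Tr(\rho V^*Z'V)}{1+\delta}
\geq\frac{(1-t-\delta)(1-2\delta)}{1+\delta}\geq1-t-4\delta.\qedhere
\]
\end{proof}

\subsection{Tensor products of arbitrary length}

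We now take for $R$ the inputs of all the other uses. Each application of Lemma
\ref{lem:peel} lowers their average entropy by at most $2\log k$. We account for
this by adding a small multiple of the entropy deficit to the quantity that we
bound.

\begin{theorem}\label{thm:entropy}
Let $\ell\geq\log k$ and $\eps=(\log k/\ell)^{1/4}$. Let $r\geq1$ be arbitrary,
and let $\Phi_1,\ldots,\Phi_r$ be defined by $\ell$-free isometries
$\C^d\to\C^n\otimes\C^k$. Every state $\rho$ on $(\C^d)^{\otimes r}$ satisfies
\begin{equation}\label{eq:entropy}
H\big((\Phi_1^c\otimes\cdots\otimes\Phi_r^c)(\rho)\big)
+\eps\big(r\log d-H(\rho)\big)\geq r\big(e_k(1-t-7\eps)-2\eps\log k\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
\frac1rQ^{(1)}(\Phi_1\otimes\cdots\otimes\Phi_r)
\leq\log n-e_k(1-t-7\eps)+4\eps\log k.
\end{equation}
\end{theorem}

\begin{proof}
Write \eqref{eq:entropy} as $G_r(\rho)\geq rc$, and note that $c\leq\log k$. We
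argue by induction, starting from the trivial case $r=0$. Let $A$ be the last
input and $R$ the first $r-1$ inputs. Put
$\Lambda=\Phi_1^c\otimes\cdots\otimes\Phi_{r-1}^c$, and define $\Delta$ and
$\omega$ as in Proposition \ref{prop:decouple}. Then $\omega_R=\rho_R$ and
\begin{equation}\label{eq:split}
G_r(\rho)=H\big((\id\otimes\Lambda)(\omega)\big)+\eps\Delta
+\eps\big((r-1)\log d-H(\rho_R)\big).
\end{equation}

Suppose first that $\eps\Delta\geq2\log k$. By the Araki--Lieb inequality, the
first term of \eqref{eq:split} is at least $H(\Lambda(\rho_R))-\log k$. Hence
\[
G_r(\rho)\geq G_{r-1}(\rho_R)+\log k\geq rc.
\]

Suppose next that $\eps\Delta<2\log k$. Since $\eps\leq1$ and
$\log3k\leq3\log k$, we have $(\Delta+\log3k)/\ell\leq5\eps^3$. As
$4\cdot5^{1/3}<7$, Proposition \ref{prop:decouple} gives
$F(\omega)\geq1-t-7\eps$. Let $\rho_R=\sum_x\lambda_x\omega_x$ be the
decomposition of Lemma \ref{lem:peel}. It has at most $k^2$ terms, so
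\eqref{eq:mix} gives
\[
H(\rho_R)\leq\sum_x\lambda_xH(\omega_x)+2\log k.
\]
Insert this and Lemma \ref{lem:peel} into \eqref{eq:split}, and drop the term
$\eps\Delta\geq0$. We obtain
\[
G_r(\rho)\geq e_k(1-t-7\eps)-2\eps\log k+\sum_x\lambda_xG_{r-1}(\omega_x)\geq rc.
\]
This proves \eqref{eq:entropy}.

Let $J=I_c(\rho,\Phi_1\otimes\cdots\otimes\Phi_r)$. The output entropy is at most
$r\log n$, and $H(\rho)\geq J$. Therefore \eqref{eq:entropy} gives
\[
J\leq r\log n-rc+\eps(r\log d-J).
\]
Since $\log d\leq\log n+\log k$, it follows that
\[
\frac Jr\leq\log n-\frac{e_k(1-t-7\eps)-3\eps\log k}{1+\eps}.
\]
This implies \eqref{eq:upper}, because $0\leq e_k\leq\log k$.
\end{proof}

For fixed $k$ and $t$, the number $e_k(1-t)$ is the limit of the minimum output
entropy of one random channel, computed in \cite{BCN}. Inequality
\eqref{eq:entropy} thus says that inputs with a bounded entropy deficit per use
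asymptotically obey the additive bound, however many uses there are. The Bell
state is not such an input, since its deficit is $\log d$ per use.

\section{Capacity of a random channel and of the conjugate pair}
\label{sec:capacity}

\subsection{Inputs derived from the Bell state}

Write $V=\sum_{i=1}^kK_i\otimes|i\rangle$ with $K_i:\C^d\to\C^n$. Then
$P=\sum_{i,j}P_{ij}\otimes e_{ij}$ with $P_{ij}=K_iK_j^*$. For $1\leq m\leq k$
and $R=\C^m$, let $\rho^{(m)}$ be the state on $A\otimes R$ proportional to the
positive operator
\[
\sum_{a,b=1}^mK_a^*K_b\otimes e_{ab}.
\]
For $m=k$ this is $(\id\otimes\ol\Phi^c)(\Omega_d)$. For smaller $m$, it is the
same state with its second factor projected onto $\C^m$. Let
$\eta=V\rho^{(m)}V^*$, a state on $B\otimes E\otimes R$. Both of our lower bounds
follow from the next computation.

\begin{lemma}\label{lem:Bell}
In the random model, the following hold almost surely, uniformly in $m$:
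\begin{align}
\eta_{ER}&=t\,\Omega_m+(1-t)\frac{I_{km}}{km}+o(1/k)
\quad\text{in trace norm},\label{eq:ER}\\
nm\Tr(\eta_{BR}^2)&\leq1+(1-t)(1+3t)\frac mk+\frac1k+o(1),\label{eq:BR}\\
n\Tr(\eta_B^2)&\leq1+\frac3k+o(1).\label{eq:B}
\end{align}
Here $\Omega_m$ is the Bell state on $\C^m\otimes\C^m\subset E\otimes R$.
\end{lemma}

For $m=k$, equation \eqref{eq:ER} is the Bell state phenomenon \eqref{eq:CN}.

\begin{proof}
We have
\[
\tr(P_{i_1j_1}\cdots P_{i_sj_s})=k\tr(Pe_{j_1i_2}Pe_{j_2i_3}\cdots Pe_{j_si_1}).
\]
Each matrix unit is a combination of $k$ Weyl unitaries with coefficients of
modulus $1/k$. By Lemma \ref{lem:Haar}, the moments of order at most four of the
$P_{ij}$ are therefore eventually within $k(2k)^{-2\ell}$ of those of the
$p_{ij}$. Below, these errors are multiplied only by fixed powers of $k$, because
$t\geq1/k$. Since $\ell\to\infty$, their total contribution is $o(1/k)$, and we
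may compute with the free moments.

The state $\eta$ is proportional to
\[
\sum_{i,j\leq k}\ \sum_{a,b\leq m}P_{ia}P_{bj}\otimes e_{ij}\otimes e_{ab}.
\]
The free value of its trace is $nmt$. By \eqref{eq:cumulants}, the free value of
$\tr(P_{ia}P_{bj})$ is
$t^2\delta_{ia}\delta_{bj}+k^{-1}t(1-t)\delta_{ab}\delta_{ij}$. This proves
\eqref{eq:ER}.

The left sides of \eqref{eq:BR} and \eqref{eq:B} have free values $S/(mt^2)$ and
$S'/(mt)^2$, where
\[
S=\sum k\tau(p_{ia}p_{bi}p_{jb}p_{aj}),\qquad
S'=\sum k\tau(p_{ia}p_{ai}p_{jb}p_{bj}).
\]
Both sums run over $i,j\leq k$ and $a,b\leq m$. Expand each moment over the $14$
non-crossing partitions of $\{1,2,3,4\}$. The table lists the weight of each
partition and the number of quadruples $(i,j,a,b)$ that \eqref{eq:cumulants}
allows for it.
\[
\begin{array}{l|c|c|c|c}
\text{non-singleton blocks}&\text{partitions}&\text{weight}
&\text{count in }S&\text{count in }S'\\ \hline
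\text{none}&1&t^4&m&m^2\\
\{1,2\}\text{ or }\{3,4\}&2&t^2\kappa_2/k&mk&m^2k\\
\text{one other pair}&4&t^2\kappa_2/k&m^2&m\\
\{1,2\},\{3,4\}&1&\kappa_2^2/k^2&mk^2&m^2k^2\\
\{1,4\},\{2,3\}&1&\kappa_2^2/k^2&m^2k&mk\\
\text{one triple}&4&t\kappa_3/k^2&m&m^2\\
\{1,2,3,4\}&1&\kappa_4/k^3&mk&m^2k
\end{array}
\]
Summing these terms gives
\[
\frac S{mt^2}=1+(1-t)(1+3t)\frac mk+\xi,\qquad
\frac{S'}{(mt)^2}=1+\frac{(1-t)(1+3t)}{mk}+\xi,
\]
where
\[
\xi=\frac{4t\kappa_3+\kappa_4}{t^2k^2}=\frac{(1-t)(1-t-3t^2)}{tk^2}\leq\frac1k.
\]
Since $(1-t)(1+3t)\leq4/3$, both \eqref{eq:BR} and \eqref{eq:B} follow.
\end{proof}

\subsection{Asymptotics of the capacity}

We can now prove our main result. Put
\[
q=\log n-(1-t)\log k-h(t).
\]

\begin{theorem}\label{thm:capacity}
Let $\Phi$ be defined by a Haar random isometry $\C^d\to\C^n\otimes\C^k$, where
$k\geq2$, $\log k\leq(\log n)^{1/7}$, $n\leq d\leq nk$ and $t=d/(nk)$. Almost
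surely, as $n\to\infty$,
\begin{equation}\label{eq:chain}
q-\frac3k-o(1)\leq Q^{(1)}(\Phi)\leq Q(\Phi)\leq\frac12Q(\Phi\otimes\ol\Phi)
\leq\log n-e_k(1-t)+o(1).
\end{equation}
In particular, each of the three middle terms equals
\[
\log n-(1-t)\log k-h(t)+O(k^{-1/2}\log k)+o(1),
\]
with an absolute implied constant. If $k\to\infty$, each of them equals
$q+o(1)$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Take the input $\rho^{(1)}$, which is proportional to $K_1^*K_1$. By
\eqref{eq:B} and the inequality $H(\eta_B)\geq-\log\Tr\eta_B^2$,
\begin{equation}\label{eq:HB}
H(\eta_B)\geq\log n-\frac3k-o(1).
\end{equation}
By \eqref{eq:ER}, the state $\eta_E$ is within $o(1/k)$ of $te_{11}+(1-t)I/k$.
Fannes' inequality and \eqref{eq:mix} give
$H(\eta_E)\leq h(t)+(1-t)\log k+o(1)$. This proves the first inequality of
\eqref{eq:chain}. The next two hold for every channel.
\end{proof}

\begin{proof}[Proof of the upper bound]
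By Lemma \ref{lem:Haar}, almost surely $V$ and $\ol V$ are $\ell$-free for all
large $n$. Fix such an $n$. Inequality \eqref{eq:upper} applies to every tensor
power of $\Phi\otimes\ol\Phi$, so
\[
\frac12Q(\Phi\otimes\ol\Phi)\leq\log n-e_k(1-t-7\eps)+4\eps\log k.
\]
Now let $n\to\infty$. By \eqref{eq:ell}, $\eps\log k\to0$. Expanding the square
in \eqref{eq:ek} shows that
\[
|a_k(1-t-7\eps)-a_k(1-t)|\leq z,\qquad\text{where }z=7\eps+2\sqrt{7\eps/k}.
\]
Recall that $|h(x)-h(x')|\leq h(|x-x'|)$. For large $n$ we get
\[
e_k(1-t)-e_k(1-t-7\eps)\leq h(z)+z\log k=o(1).
\]
This completes the proof of \eqref{eq:chain}.

It remains to compare the two ends of \eqref{eq:chain}. Write $t=\sin^2u$ and
$1/k=\sin^2v$, with $u,v\in[0,\pi/2]$. If $t\leq1-1/k$, then
$a_k(1-t)=\sin^2(u+v)$, and so $a_k(1-t)-t=\sin v\,\sin(2u+v)$. Otherwise
$a_k(1-t)=1$. In both cases $0\leq a_k(1-t)-t\leq k^{-1/2}$. Hence, uniformly in
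$t$,
\[
e_k(1-t)=h(t)+(1-t)\log k+O(k^{-1/2}\log k).\qedhere
\]
\end{proof}

The choice of input matters. The maximally mixed input has coherent information
at most $\log(n/k)+o(1)$. For fixed $t$ and large $k$, it misses the capacity by
about $t\log k$.

\section{Tensor products with an erasure channel}\label{sec:erasure}

\subsection{Non-additivity for a typical channel}

The erasure channel $\Er_k$ transmits its input in $\C^k$ with probability
$1/2$. Otherwise it outputs a flag orthogonal to $\C^k$, and the input goes to
the environment. Its quantum capacity is zero \cite{BDS}.

We feed the second factor of $\rho^{(m)}$ into $\Er_k$. When it is erased, the
two environments share the state \eqref{eq:ER}, whose entropy is small. When it
is transmitted, there is a loss on the receiver's side, which is controlled by
\eqref{eq:BR}. For small $\mu=m/k$, the gain is of order $\mu\log(1/\mu)$ and the
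loss is of order $\mu$. Comparisons of this type have been used to prove
non-additivity in \cite{Sid,LLSSS}.

\begin{theorem}\label{thm:erasure}
For every $t_0\in(0,1)$ there is a number $k_0$ with the following property.
Under the assumptions of Theorem \ref{thm:capacity}, suppose that $k\geq k_0$ and
$d/(nk)\to t_0$. Then almost surely, for all large $n$,
\[
Q(\Phi\otimes\Er_k)\geq Q(\Phi)+Q(\Er_k)+\frac{t_0(1-t_0)}{16}.
\]
\end{theorem}

\begin{proof}
Regard $R=\C^m$ as a subspace of the input of $\Er_k$. Both the receiver and the
environment know whether an erasure has occurred. Hence
$J=I_c(\rho^{(m)},\Phi\otimes\Er_k)$ is given by
\[
2J=H(\eta_{BR})+H(\eta_B)-H(\eta_{ER})-H(\eta_E).
\]
Put $y=(1-t)m/k$. The bound \eqref{eq:HB} holds for every $m$. Together with
\eqref{eq:BR} it gives
\[
H(\eta_{BR})+H(\eta_B)\geq2\log n+\log m-(1+3t)y-\frac4k-o(1).
\]
By \eqref{eq:ER}, up to an error $o(1/k)$ in trace norm, $\eta_E$ has $m$
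eigenvalues $(t+y)/m$ and $k-m$ eigenvalues $(1-t)/k$. Using Fannes' inequality
and \eqref{eq:mix}, we find
\begin{align*}
H(\eta_E)&=(t+y)\log\frac m{t+y}+(1-t-y)\log\frac k{1-t}+o(1),\\
H(\eta_{ER})&\leq h(t)+(1-t)\log(km)+o(1).
\end{align*}
Combining these estimates, we obtain
\begin{equation}\label{eq:gain}
J\geq q+\frac12\varphi(t,y)-\frac2k-o(1),
\end{equation}
where
\[
\varphi(t,y)=t\log\Big(1+\frac yt\Big)+y\log\Big(1+\frac ty\Big)-(1+3t)y.
\]

Let $y_0=t_0(1-t_0)/8$. Since $y_0/t_0\leq1/8$, we have
$t_0\log(1+y_0/t_0)\geq\frac{15}{16}y_0$. The function $-\log(1-x)-3x$ has
minimum $\log3-2$ on $(0,1)$. Thus
\[
\frac{\varphi(t_0,y_0)}{y_0}\geq\log\frac8{1-t_0}-3t_0-\frac1{16}
\geq\log24-\frac{33}{16}>1.1.
\]
Choose $m=\lceil t_0k/8\rceil$, so that $y=y_0+O(1/k)+o(1)$. The function
$\varphi$ is smooth near $(t_0,y_0)$. By \eqref{eq:gain} and Theorem
\ref{thm:capacity},
\[
Q(\Phi\otimes\Er_k)-Q(\Phi)\geq0.55\,y_0-O_{t_0}(k^{-1/2}\log k)-o(1).
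\]
If $k_0$ is large enough, the right side eventually exceeds
$y_0/2=t_0(1-t_0)/16$.
\end{proof}

\subsection{Comparison with other bounds and discussion}

Two standard families of upper bounds on $Q$ cannot give Theorem
\ref{thm:capacity}. The transposition bound \cite{HoW} and the Rains information
\cite{TWW} dominate the two-way distillable entanglement of the Choi state of
$\Phi$. By hashing from the receiver to the sender \cite{DW}, the latter is at
least $\log(d/k)=\log n+\log t$. For fixed $t$, these bounds therefore exceed the
capacity by at least $(1-t)\log k-O_t(1)$.

The second family bounds $Q(\Phi)$ by $Q(\Psi)$, where $\Psi$ is a degradable
channel from which $\Phi$ is obtained by processing the output \cite{SS}. The
channel $\Er_k$ is degradable, and $Q$ is additive on degradable channels
\cite{DS}. Hence $Q(\Psi)\geq Q(\Phi\otimes\Er_k)$. Under the assumptions of
Theorem \ref{thm:erasure}, every such bound is off by at least $t_0(1-t_0)/16$.

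Several questions are left open. For fixed $k$, the two sides of
\eqref{eq:chain} differ by $O(k^{-1/2}\log k)$, and we do not determine the exact
constant between them. Condition \eqref{eq:growth} comes from the expansion in
words in Proposition \ref{prop:decouple}, and our proof does not reach $k$ of the
order of a power of $n$. Finally, the argument does not bound the classical or
the private capacity, because their code words need not have large entropy.

\appendix
\section{Proof of Theorem \ref{thm:Fang}}

This is the argument of \cite{Fang}, written directly for the von Neumann
entropy. Let $g(x)=x^2\log x^2$, $x_{ij}=\|X_{ij}\|_2$ and
$T=\sum_ix_{ii}\leq\sqrt k$. Choose $b,c\geq0$ such that
\[
(b+c)^2+(k-1)b^2=1,\qquad kb+c=\max(T,1).
\]
In particular $b=0$ if $T\leq1$. We have $e_k(T^2/k)=-g(b+c)-(k-1)g(b)$. Write
$X_{ii}=x_{ii}Y_i$ with $\|Y_i\|_2=1$. Put $D=\bigoplus_ibY_i$ and $M=X-D$. Then
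$\|M\|_2=\|(x_{ij})-bI\|_2=c$, so the scalar matrix $(x_{ij})$ has operator norm
at most $b+c$.

Let $\hat X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$, and
define $\hat D$ and $\hat M$ likewise. On $2k\times2k$ block matrices, consider
the self-adjoint map $L_s(Y)=(1-s)\hat DY+sY\hat X$. Let $(\alpha_i,u_i)$ and
$(\zeta_j,v_j)$ be orthonormal eigensystems of $\hat D$ and $\hat X$. Then
$\langle u_i,\hat Mv_j\rangle=(\zeta_j-\alpha_i)\langle u_i,v_j\rangle$. Apply
Taylor's formula between $\alpha_i$ and $\zeta_j$, and sum with the weights
$|\langle u_i,v_j\rangle|^2$:
\begin{equation}\label{eq:Taylor}
\Tr g(\hat X)=\Tr g(\hat D)+\Tr\big(g'(\hat D)\hat M\big)
+\int_0^1(1-s)\langle\hat M,g''(L_s)\hat M\rangle\,ds.
\end{equation}
Here $g''(x)=2\log x^2+6$ is locally integrable, and $\hat M\perp\ker L_s$ for all
but finitely many $s$. The left side is $-2H(XX^*)$. The first two terms on the
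right involve only the diagonal blocks of $D$ and $M$. Since
$\Tr g(|xY_i|)=g(x)-x^2\Ent(Y_i)$, half of their sum is
\[
kg(b)+cg'(b)-\sum_i(2bx_{ii}-b^2)\Ent(Y_i).
\]

To bound the integral, put $\lambda=b+sc$. Estimating block by block gives
\[
\|L_s(Y)\|_2\leq\lambda\Big(\sum_{i,j}\|Y_{ij}\|^2\Big)^{1/2},
\]
with operator norms on the right. Let $\hat M(z)$ have blocks
$\hat M_{ij}(|\hat M_{ij}|/\|\hat M_{ij}\|_2)^{-z}$. Zero blocks stay zero, and
all powers are taken on supports. The analytic function
$|L_s/\lambda|^z\hat M(z)$ has Hilbert--Schmidt norm at most $\|\hat M\|_2$ on the
lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1$. By the three lines
theorem, the same holds between them. If $\hat M\perp\ker L_s$, equality holds at
$z=0$, and differentiating the squared norm there gives
\[
\langle\hat M,\log(L_s^2/\lambda^2)\hat M\rangle+2\sum_{i,j=1}^k\Ent(M_{ij})\leq0.
\]
Half of the integral in \eqref{eq:Taylor} is therefore at most
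\[
g(b+c)-g(b)-cg'(b)-\sum_{i,j}\Ent(M_{ij}).
\]
Finally, $\Ent(M_{ii})=(x_{ii}-b)^2\Ent(Y_i)$, and $M_{ij}=X_{ij}$ for $i\neq j$.
Adding the two halves gives
$-H(XX^*)\leq-e_k(T^2/k)-\sum_{i,j}\Ent(X_{ij})$. \qed

\end{document}
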